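# Matching Bounds for Off-Environment Policy Evaluation without Importance Weights under Gaussian Drift Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-environment evaluation estimates the real-world return of a policy from a simulator and $n$ offline transitions. The method of Katdare, Jiang and Driggs-Campbell learns two importance weights and needs a function class for each. We ask how much accuracy is lost when both classes are removed, leaving only a bounded occupancy ratio and a finite class containing the real Q-function. We answer this for simulators that have the correct Gaussian noise and an arbitrary drift error of norm at most $G$, in units of the noise. Fix the discount factor $\gamma$ and the other parameters. The minimax error over all state dimensions is $\Theta(n^{-1/2})$ if $\gamma e^{4G^2}<1$, and

$$n^{-1/2+\Theta(\log\log\log n/\log\log n)}\qquad\text{if }\gamma e^{4G^2}>1 .$$

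The upper bounds are dimension-free. The second lower bound needs only four state dimensions and two candidate Q-functions, and holds with a known reward. With unknown rewards and $\gamma e^{G^2}>1$, it holds even when the real and simulated occupancies coincide.

## 1 Introduction

A robot policy trained in simulation should be evaluated before it is deployed. When only offline data from the real system are available, a standard tool is marginalized importance sampling (MIS) [2, 3]. It reweights the data distribution $\mu$ to the real occupancy of the policy.

Katdare, Jiang and Driggs-Campbell [1] bring the simulator into MIS by splitting the weight into two factors. The first, $\beta$, compares the simulated occupancy with the data and is learned by direct supervision. The second, $w$, compares the real occupancy with the simulated one. Their guarantee assumes a class that contains $\beta$, and it pays an approximation error for the class that models $w$. For finite classes, the bound displayed in their Theorem 4.1 has order $n^{-1/4}$. If both factors are realizable, the rate $n^{-1/2}$ follows by applying [3] to the product class.

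The remaining room for improvement is therefore in the assumptions. Both weights are ratios of long-run distributions, and it is hard to know whether a class contains them. For general dynamics they cannot simply be dropped, because Q-realizability and coverage alone do not permit sample-efficient evaluation [4]. A physics simulator, however, errs in a particular way. The control experiments in [1] perturb gravity, link lengths and torque, all of which move the next state. We model this as an arbitrary bounded error in the drift under shared Gaussian noise. In this model we determine how far the guarantee can be pushed with no weight class.

Our contributions, for a finite realizable Q-class and bounded coverage, are as follows. (1) We give a weight-free estimator whose error is $n^{-1/2+o(1)}$ for every fixed gap $G$, in every dimension (Section 4). (2) We prove that the $o(1)$ cannot be removed when $\gamma e^{4G^2}>1$, and find its order, $\log\log\log n/\log\log n$ (Section 5). The threshold is sharp, since root-$n$ evaluation is possible below it. (3) With unknown rewards and $\gamma e^{G^2}>1$, we show that the same loss occurs when $w\equiv1$. In that case the loss comes entirely from not knowing the directly supervised factor.

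## 2 Preliminaries

We consider a discounted MDP with $\gamma\in(0,1)$, rewards in $[0,1]$, a known initial distribution $d_0$ and a known target policy $\pi$. Write $x=(s,a)$, $H=1/(1-\gamma)$ and $q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}q(s,a)$. The real dynamics are $P_{te}$ and the simulator is $P_{tr}$.

Let $Q$ be the real Q-function of $\pi$, and let $d=d^\pi_{P_{te}}$ be its normalized discounted occupancy. The goal is to estimate $J=(1-\gamma)\mathbb E_{d_0}Q(s,\pi)$. The Bellman flow equation gives, for every $F\ge0$,

$$\gamma\,\mathbb E_{x\sim d,\,s'\sim P_{te}(x)}F(s',\pi)\le\mathbb E_dF.\tag{1}$$

**Off-Environment Evaluation:** The data are $n$ i.i.d. tuples $(x,r,s')$ with $x\sim\mu$. Given $x$, the reward $r$ and the state $s'\sim P_{te}(x)$ are independent. The simulator is known, while $\mu$ and, unless stated otherwise, the reward law are not. The two weights of [1] are $\beta=d^\pi_{P_{tr}}/\mu$ and $w=d/d^\pi_{P_{tr}}$.

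**Gaussian Drift Error:** Let $\xi\sim N(0,I)$. We consider

$$P_{tr}:\ s'=f(x)+\Sigma\xi,\qquad\qquad P_{te}:\ s'=f(x)+\Sigma\,(u(x)+\xi).\tag{2}$$

The map $f$ and the matrix $\Sigma$ are known. The matrix has full column rank, so noiseless coordinates are allowed. The drift error $u$ is unknown, and $f$ and $u$ need only be measurable. Each transition reveals $z=u(x)+\xi$.

**Hermite Expansions:** For a function $F$ of the noise, write $\|F\|_p=(\mathbb E|F(\xi)|^p)^{1/p}$ and $\tilde F(u)=\mathbb EF(u+\xi)$. The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_\alpha(u+\xi)=u^\alpha$. They are orthogonal, with $\|\mathrm{He}_\alpha\|_2^2=\alpha!$. Thus $F=\sum c_\alpha\mathrm{He}_\alpha$ has $\tilde F(u)=\sum c_\alpha u^\alpha$.

Let $\Pi_jF$ be the part of this expansion with $|\alpha|=j$. Nelson's hypercontractive inequality [15] states that, in every dimension,

$$\Big\|\sum_j\theta^j\Pi_jF\Big\|_{p'}\le\|F\|_p\qquad\text{for }1<p\le p'<\infty,\quad\theta^2\le\frac{p-1}{p'-1}.\tag{3}$$

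Throughout, $\iota_n=\log\log\log n/\log\log n$.

## 3 Related Work

### 3.1 Off-Policy Evaluation

Three lines of work are closest to ours.

(1) **Modeling the weights.** MIS methods [1, 2, 3] assume a class that represents the occupancy ratio or its factors. Van der Laan and Kallus [9] show that a realizable ratio class can suffice without a value class. We keep the value class and remove the ratio classes.

(2) **Q-realizability alone.** Our estimators use the pairwise tournament of Xie and Jiang [6], whose guarantee has rate $n^{-1/4}$ under a stronger, pushforward form of coverage. LSTD-Tournament [7] has rate $n^{-1/2}$ divided by a smallest singular value. The bound for Q-MMR [8] depends on the size of its learned weights. Our assumptions do not bound these quantities. Our small-gap result is a contraction argument of the kind used under low distribution shift [10].

(3) **Lower bounds.** Foster et al. [4] and Jia et al. [5] prove hardness for unrestricted transitions. By Theorem 4.2, hardness of that strength is impossible in model (2) at a fixed gap. We borrow from [4] the device of hiding unvisited states in the data, and from [10] the geometric amplification of errors. The cost of an unknown sampling law goes back to Robins and Ritov [11].

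### 3.2 Estimation under Gaussian Noise

Ren et al. [12] exploit Gaussian transition noise in RL, assuming a class that contains the drift. We assume no such class. Unbiased Hermite estimators and moment-matching lower bounds are classical [13, 14]. A loss of order $1/\log\log$ in an exponent also appears when comparing total variation and Hellinger distances between Gaussian mixtures [18]. To our knowledge, the minimax rate below and the parabola construction behind it are new.

## 4 Weight-Free Estimator

Let $\mathcal Q$ be a finite set of candidate Q-functions with values in $[0,H]$. Define the scaled temporal-difference error and Bellman residual by

$$\mathrm{td}_q(x,r,z)=(1-\gamma)\big[q(x)-r-\gamma\,q(f(x)+\Sigma z,\pi)\big]\in[-1,1],\qquad b_q(x)=\mathbb E[\mathrm{td}_q\mid x].$$

**Compare two candidates:** For $q,q'\in\mathcal Q$, the difference $D_x(z)=\mathrm{td}_q-\mathrm{td}_{q'}$ does not involve $r$. Fix $\lambda\in(0,1/2]$, put $\Lambda=1+1/\lambda$, and use the simulator to compute

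$$\sigma(x)=\|D_x\|_{1+\lambda}.$$

Consider the quantity $b_q(b_q-b_{q'})/\sigma$, with $0/0=0$. It vanishes if $q=Q$, and it equals $b_q^2/\sigma$ if $q'=Q$. Dividing by $\sigma$ makes it scale linearly with the difference between the candidates. This is what avoids an $n^{-1/4}$ rate.

**Estimate the product:** A product of two conditional means usually needs two next states. Under (2), one is enough. For bounded $F_1,F_2$, take the Taylor polynomial of $\tilde F_1\tilde F_2$ of total degree $m$, and replace each $u^\alpha$ by $\mathrm{He}_\alpha(z)$. Call the result $T_m[F_1,F_2](z)$.

**Lemma 4.1.** *Suppose $\|F_1\|_2\le1$, $\|F_2\|_{1+\lambda}\le1$, $|u|\le G$ and $m\ge4e\Lambda G^2$. Then $T=T_m[F_1,F_2]$ satisfies*

$$\big|\mathbb ET(u+\xi)-\tilde F_1(u)\tilde F_2(u)\big|\le\Big(\frac{e\Lambda G^2}{m}\Big)^{m/2},\qquad\mathbb E\,T(u+\xi)^2\le2e^{G^2/2}(3\Lambda)^m .$$

**Final estimator:** Let $\hat L(q,q')$ be the median-of-means average over the data of

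$$T_m\big[\mathrm{td}_q(x,r,\cdot),\ D_x/\sigma(x)\big](z).$$

We output

$$\hat q=\arg\min_{q\in\mathcal Q}\max_{q'\in\mathcal Q}\hat L(q,q'),\qquad\hat J=(1-\gamma)\,\mathbb E_{d_0}\hat q(s,\pi).\tag{4}$$

**Sample Complexity Guarantee:** We make three assumptions, with constants $G>0$ and $C>1$.

**Assumption 1 (Drift error).** Model (2) holds, and $|u(x)|\le G$ for all $x$.

**Assumption 2 (Coverage).** $d\le C\mu$.

**Assumption 3 (Realizability of $\mathcal Q$).** $Q\in\mathcal Q$.

Assumption 2 holds whenever $\beta$ and $w$ are bounded. Below, $\ell=\log(2|\mathcal Q|/\delta)$ and $c$ is an absolute constant.

**Theorem 4.2.** *Under Assumptions 1–3, let $\lambda\in(0,1/2]$ and $m\ge4e\Lambda G^2$. With probability at least $1-\delta$,*

$$|\hat J-J|\le H\left[\frac{c\,CH\,e^{G^2/\lambda}}{\lambda}\left((3\Lambda)^{m/2}\sqrt{\frac\ell n}+\Big(\frac{e\Lambda G^2}{m}\Big)^{m/2}\right)\right]^{1/(1+2\lambda)} .$$

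*For fixed $\gamma,G,C,\ell$, the choices $\lambda=1/\log\log n$ and $m=\lceil2\log n/\log\log n\rceil$ give error at most $n^{-1/2+(1+o(1))\iota_n}$, uniformly in the dimension.*

**Small gaps:** Put $\kappa=\gamma e^{4G^2}$. When $\kappa\le1$, a simpler loss does better. Let $\underline b(x)$ be the number of least absolute value in the interval $\{\tilde D_x(u):|u|\le G\}$. In (4), replace $\hat L(q,q')$ by the sample mean of $\underline b\cdot\mathrm{td}_q-\underline b^2/2$.

**Theorem 4.3.** *Under Assumptions 1–3 and for $n\ge2$, with probability at least $1-\delta$ this estimator satisfies*

$$|\hat J-J|\le c\sqrt{\frac{CH\ell}{(1-\kappa)n}}\quad\text{if }\kappa<1,\qquad\qquad|\hat J-J|\le cH\sqrt{\frac{C\ell\log n}{n}}\quad\text{if }\kappa=1 .$$

## 5 Lower Bound

Our main result shows that the excess exponent in Theorem 4.2 has the right order as soon as $\kappa>1$.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$, $C>1$ and $G$ with $\gamma e^{4G^2}>1$. There is $c_*>0$ such that the following holds for all large $n$. For every estimator, some problem satisfying Assumptions 1–3, with one action and $|\mathcal Q|=2$, has*

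$$\mathbb P\big(|\hat J-J|\ge n^{-1/2+c_*\iota_n}\big)\ge1/3 .$$

*(a) The problem can be chosen with states in $\mathbb R^4$ and a known reward function.*

*(b) If $\gamma e^{G^2}>1$, it can instead be chosen with states in $\mathbb R^3$, unknown Bernoulli rewards, $w\equiv1$ and $\beta\le C$.*

In case (b), an estimator that is given $\beta$ can return the sample mean of $\beta(x)r$. This is unbiased, with variance at most $C/n$. So the assumption in [1] that $\beta$ is modeled cannot be removed at the root-$n$ rate, even when the second weight is known to equal one.

Let $\mathcal E_n$ be the infimum of the errors that an estimator can guarantee with probability $3/4$ on all problems satisfying Assumptions 1–3, in all dimensions, with $|\mathcal Q|\le N$.

**Corollary 5.2.** *For fixed $\gamma\in(0,1)$, $G>0$, $C>1$ and $N\ge2$,*

$$\mathcal E_n=\begin{cases}\Theta(n^{-1/2})&\text{if }\gamma e^{4G^2}<1,\\ O\big(\sqrt{\log n/n}\big)&\text{if }\gamma e^{4G^2}=1,\\ n^{-1/2+\Theta(\iota_n)}&\text{if }\gamma e^{4G^2}>1.\end{cases}$$

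The corollary combines the three theorems with the usual $\Omega(n^{-1/2})$ bound. That bound follows by testing between constant mean rewards $1/2\pm\Theta(n^{-1/2})$. For $\gamma=0.99$, the threshold is $G\approx0.05$.

**Outline of the construction:** The two candidates differ by a multiple of a function $\Delta$. At each step, $\Delta$ is multiplied by $\chi(z)/\gamma$ for a function $\chi$ that we design. At a state with drift $u$, the Bellman residual of $\Delta$ is then $\Delta\cdot h(u)$, where $h=1-\tilde\chi$.

The data also contain *decoy* states, which look like visited states but have other drifts. These drifts lie next to a short arc of a long, thin parabola. The parabola leaves the ball of allowed drifts and returns to the real drift. Extrapolation along it lets the decoys cancel the signal from the real states.

For this to work, $h$ must nearly vanish on the arc but not at the real drift. A heavy-tailed $\chi$ can achieve this with bounded $L_{1+o(1)}$ norm, although its $L_2$ norm is large. Lemma 4.1 pays for the same gap between these two norms.

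## 6 Limitations

(1) The upper bounds need exactly Gaussian noise with known covariance, a known $G$, and exact simulator integrals. They also need $Q$ to lie in a finite class, whereas [1] allows a convex hull. We do not claim computational efficiency.

(2) The lower bound uses a discontinuous drift error and data on states that the policy does not visit. It does not cover smooth drift errors or weights bounded away from zero.

(3) The rates are asymptotic, and the constants multiplying $\iota_n$ do not match. At $\kappa=1$, a factor $\sqrt{\log n}$ remains open.

## 7 Conclusion and Future Work

Under bounded Gaussian drift error, bounded coverage and a finite realizable Q-class, both importance weights of [1] can be removed. The rate stays root-$n$ when $\gamma e^{4G^2}<1$. When $\gamma e^{4G^2}>1$, removal costs a factor $n^{\Theta(\iota_n)}$, and no estimator avoids this cost. It remains to find the constant in this exponent and to treat simulators whose noise law is only approximately right.

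## Appendix

### A.1 Proof of Lemma 4.1

For a polynomial $P=\sum c_\alpha u^\alpha$, put $\|P\|_{\mathsf F}^2=\sum\alpha!\,c_\alpha^2=\|\sum c_\alpha\mathrm{He}_\alpha\|_2^2$. Let $P,P'$ be homogeneous of degrees $j,k$. Two applications of Cauchy–Schwarz give

$$|P(u)|\le\|P\|_{\mathsf F}\frac{|u|^j}{\sqrt{j!}},\qquad\|PP'\|_{\mathsf F}^2\le\binom{j+k}{j}\|P\|_{\mathsf F}^2\|P'\|_{\mathsf F}^2 .$$

The first uses $\sum_{|\alpha|=j}u^{2\alpha}/\alpha!=|u|^{2j}/j!$. The second is applied to each coefficient of $PP'$, and uses $\sum_{|\alpha|=j}\binom{\nu}{\alpha}=\binom{j+k}{j}$ for $|\nu|=j+k$.

By (3), $\|\Pi_kF_2\|_2\le\lambda^{-k/2}$. Also $\sum_j\|\Pi_jF_1\|_2^2\le1$. So the degree-$l$ part $U_l$ of $\tilde F_1\tilde F_2$ satisfies

$$\|U_l\|_{\mathsf F}\le\sum_{k=0}^l\binom lk^{1/2}\lambda^{-k/2}\|\Pi_{l-k}F_1\|_2\le\Big(\sum_{k=0}^l\binom lk\lambda^{-k}\Big)^{1/2}=\Lambda^{l/2}.$$

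Since $l!\ge(l/e)^l$ and $e\Lambda G^2/m\le1/4$, the bias is at most

$$\sum_{l>m}|U_l(u)|\le\sum_{l>m}(e\Lambda G^2/m)^{l/2}\le(e\Lambda G^2/m)^{m/2}.$$

By (3) with $(p,p')=(2,4)$, we have $\|T\|_4^2\le\sum_{l\le m}3^l\|U_l\|_{\mathsf F}^2\le2(3\Lambda)^m$. A change of measure and Cauchy–Schwarz give $\mathbb ET(u+\xi)^2\le e^{|u|^2/2}\|T\|_4^2$. ∎

### A.2 Proof of Theorem 4.2

**Concentration.** For i.i.d. variables with second moment at most $v$, the median of $\lceil8\log(1/\delta')\rceil$ block means has error $O(\sqrt{v\log(1/\delta')/n})$ with probability $1-\delta'$ [16]. If there are fewer samples than blocks, we return $0$, which obeys the same bound. Take $\delta'=\delta/(2|\mathcal Q|^2)$.

Apply Lemma 4.1 conditionally on $(x,r)$, and then average over $r$ and $x$. With probability at least $1-\delta$, all pairs satisfy

$$\Big|\hat L(q,q')-\mathbb E_\mu\frac{b_q(b_q-b_{q'})}{\sigma}\Big|\le\epsilon_0:=c\,e^{G^2/4}(3\Lambda)^{m/2}\sqrt{\ell/n}+(e\Lambda G^2/m)^{m/2}.$$

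Since $b_Q=0$, we get $\hat L(\hat q,Q)\le\max_{q'}\hat L(Q,q')\le\epsilon_0$. From now on $b=b_{\hat q}$, and $D_x,\sigma$ refer to the pair $(\hat q,Q)$. Note that $b=0$ wherever $\sigma=0$. Coverage gives

$$\mathbb E_d[b^2/\sigma]\le2C\epsilon_0.\tag{5}$$

**Bounding the normalizer.** Let $p=(1+\lambda)^2$. The likelihood ratio of $N(0,I)$ to $N(u,I)$ has $L_\Lambda$ norm $e^{|u|^2/(2\lambda)}$ under $N(u,I)$. Hölder's inequality with exponents $1+\lambda$ and $\Lambda$ therefore gives

$$\sigma(x)\le e^{G^2/(2\lambda)}\big(\mathbb E|D_x(u(x)+\xi)|^p\big)^{1/p}.$$

Put $\Delta=(1-\gamma)(\hat q-Q)$. Along a real transition, $D_x(z)=\Delta(x)-\gamma\Delta(s',\pi)$, and its conditional mean is $b(x)$. By Jensen's inequality and (1),

$$\|\gamma\Delta(s',\pi)\|_{L_p(d\times P_{te})}\le\gamma^{1-1/p}\|\Delta\|_{L_p(d)}.$$

For $\lambda\le1/2$ we have $\lambda\le1-1/p\le2\lambda$. We also have $1-\gamma^\lambda\ge\lambda/H$. Hence $\|\Delta\|_{L_p(d)}\le(H/\lambda)\|b\|_{L_p(d)}$. Writing $\bar b=\mathbb E_d|b|$ and using $|b|\le1$, we obtain

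$$\mathbb E_d\sigma\le2e^{G^2/(2\lambda)}\|\Delta\|_{L_p(d)}\le\frac{2H}{\lambda}e^{G^2/(2\lambda)}\,\bar b^{1/p}.\tag{6}$$

**Conclusion.** Cauchy–Schwarz gives $\bar b^2\le\mathbb E_d[b^2/\sigma]\,\mathbb E_d\sigma$. Combining this with (5) and (6),

$$\bar b^{1+2\lambda}\le\bar b^{2-1/p}\le\frac{4CH}{\lambda}e^{G^2/(2\lambda)}\epsilon_0 .$$

The flow equation gives $\hat J-J=H\,\mathbb E_db$, which proves the bound.

For the stated $\lambda$ and $m$, the bias term is $n^{-1+o(1)}$ and $(3\Lambda)^{m/2}=n^{(1+o(1))\iota_n}$. The prefactor is polylogarithmic in $n$. The outer exponent costs a factor $n^{O(\lambda)}=n^{o(\iota_n)}$. ∎

### A.3 Proof of Theorem 4.3

Each summand of the loss is at most $2|\underline b|\le4$ in absolute value. By Bernstein's inequality, with probability at least $1-\delta$ every $\hat L(q,q')$ is within $\frac14\mathbb E_\mu\underline b^2+c\ell/n$ of its mean.

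If $q=Q$, the mean is $-\frac12\mathbb E_\mu\underline b^2$. If $q'=Q$, then $b_q(x)$ lies in the interval defining $\underline b(x)$. So $b_q\underline b\ge\underline b^2$, and the mean is at least $\frac12\mathbb E_\mu\underline b^2$. It follows that the pair $(\hat q,Q)$ has $\mathbb E_\mu\underline b^2\le8c\ell/n$.

Put $\Delta=(1-\gamma)(\hat q-Q)$. For each $x$, some $u'$ with $|u'|\le G$ satisfies

$$\Delta(x)=\underline b(x)+\gamma\,\mathbb E\Delta\big(f(x)+\Sigma(u'+\xi),\pi\big).$$

Since $|u'-u(x)|\le2G$, a change of measure and Cauchy–Schwarz give

$$|\Delta(x)|\le|\underline b(x)|+\gamma e^{2G^2}\big(\mathbb E_{s'\sim P_{te}(x)}\Delta(s',\pi)^2\big)^{1/2}.$$

Along a real trajectory, let $a_t=(\gamma^t\mathbb E\Delta(x_t)^2)^{1/2}$. Then $a_t\le(\gamma^t\mathbb E\underline b(x_t)^2)^{1/2}+\sqrt\kappa\,a_{t+1}$. Iterating and applying Cauchy–Schwarz,

$$|\hat J-J|\le a_0\le\Big(CH\,\mathbb E_\mu\underline b^2\sum_{t<T}\kappa^t\Big)^{1/2}+(\kappa\gamma)^{T/2}.$$

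Let $T\to\infty$ if $\kappa<1$, and take $T=\lceil H\log n\rceil$ if $\kappa=1$. ∎

### A.4 Proof of Theorem 5.1

Choose $\rho>0$ with $\gamma e^{\rho^2}>1$, taking $\rho<2G$ for (a) and $\rho<G$ for (b). Asymptotic notation refers to $n\to\infty$, with constants depending on $\gamma,\rho,C$. Write $\phi_u$ for the density of $N(u,I_2)$.

**A bounded multiplier.** For $M_0>0$ and $v\in\mathbb R$, let

$$\chi_0(v)=\frac{\min(e^{\rho v},M_0)}{\mathbb E\min(e^{\rho(\rho+\xi)},M_0)},\qquad g=\tilde\chi_0 .$$

As $M_0\to\infty$, we have $\|\chi_0\|_2^2\to e^{-\rho^2}<\gamma$. So we can fix $M_0$, and then $p_2>2$, such that

$$\gamma^{1-p_2}\|\chi_0\|_{p_2}^{p_2}<1.\tag{7}$$

The function $g$ is entire, $g'>0$ on $\mathbb R$, and $0<g(0)<g(\rho)=1$. We also regard $\chi_0$ as a function of the first coordinate of $\mathbb R^2$.

Fix $c_1\in(0,1/8)$ with $p_2(1/2-4c_1)>1$. With $L=\log n$, set

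$$k=\Big\lfloor\frac{c_1L}{8\log L}\Big\rfloor,\qquad B=(\log L)^{1/7},\qquad K=B^{k/2},\qquad p_1=1+\frac{10}{B^6}.$$

Then $k^{8k}\le n^{c_1}$ and $K=n^{\Theta(\iota_n)}$. The following lemma supplies the decoys.

**Lemma A.1.** *For large $n$, there are a function $\chi_1:\mathbb R^2\to\mathbb R$, a point $u^\circ$ and a finitely supported measure $\nu\ge0$ with the following properties, where $h=1-\tilde\chi_1$.*

1. *$\sup|\chi_1|\le n^{o(1)}$ and $\|\chi_1-\chi_0\|_{p_1}=o(1)$.*
2. *The point $u^\circ$ and the support of $\nu$ lie within $o(1)$ of $(\rho,0)$. Moreover $h(u^\circ)=0$, $|h|\le1$ on the support of $\nu$, and $\nu(\mathbb R^2)\le n^{c_1}$.*
3. *In the norm $\|F\|_\circ^2=\int|F|^2/\phi_{u^\circ}$,*
$$\Big\|h(0)\phi_0+\int h(u)\phi_u\,\nu(du)\Big\|_\circ\le1/K .$$

*Proof.* Set $\Omega=\sqrt k/B^2$, $t=B^3\sqrt k$, $M=5k$ and $\eta=k^{-4k}$. Note that $\Omega t=Bk$ and $t=o(\sqrt L)$.

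*Step 1: the parabola.* Let

$$\Gamma(\tau)=\big(\rho(1-\tau),\ \Omega\tau(1-\tau)\big),$$

so that $\Gamma(0)=(\rho,0)$ and $\Gamma(1)=0$. Near $\tau=0$, the second coordinate has the inverse

$$\vartheta(v)=\tfrac12\big(1-\sqrt{1-4v/\Omega}\big).$$

This function is analytic on the disc $|v|<\Omega/4$. Its Taylor coefficients are nonnegative, so $|\vartheta|\le1/2$ there. Hence

$$\Psi(v)=g\big(\rho(1-\vartheta(v))\big)-1=\sum_{j\ge1}\Psi_jv^j$$

is bounded on the disc by a constant $C_0$. Its coefficients are real and satisfy $|\Psi_j|\le C_0(4/\Omega)^j$.

*Step 2: a function with Gaussian mean close to $\Psi$.* For real polynomials $P$ of degree at most $M$, let

$$\|P\|_*=\max_{|y|\le t}|P(y)|e^{-My^2/t^2}.$$

We use Bernstein's lemma [17, Ch. 4]. A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded at every complex $y$ by $(|y|+\sqrt{1+|y|^2})^N\le e^{N|y|}$.

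Apply this, after rescaling, to $P(y)(1-y^2/t^2)^M$. That polynomial has degree at most $3M$ and is bounded by $\|P\|_*$ on $[-t,t]$. For complex $|y|\le t/2$ we have $|1-y^2/t^2|^{-1}\le e^{|y|/t}$, so

$$|P(y)|\le\|P\|_*\,e^{4M|y|/t}.$$

For $1\le j\le M$, Cauchy's estimate on the circle of radius $jt/(4M)$ gives $|P^{(j)}(0)|\le(4eM/t)^j\|P\|_*$. Therefore

$$\Big|\sum_{j=1}^M\Psi_jP^{(j)}(0)\Big|\le C_0\sum_{j\ge1}(80e/B)^j\,\|P\|_*=O(1/B)\,\|P\|_* .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[-t,t]$ with

$$\int y^j\,\varsigma(dy)=j!\,\Psi_j\quad(0\le j\le M),\qquad\int e^{My^2/t^2}\,|\varsigma|(dy)=O(1/B),\tag{8}$$

where $\Psi_0=0$. Define

$$\psi(v)=\mathbf 1\{|v|\le2\sqrt L\}\int e^{yv-y^2/2}\,\varsigma(dy),\qquad\chi_1(z)=\chi_0(z_1)-\psi(z_2).$$

We have $\|e^{y\xi-y^2/2}\|_{p_1}=e^{(p_1-1)y^2/2}=e^{My^2/t^2}$. So (8) and Minkowski's inequality give $\|\psi\|_{p_1}=O(1/B)$. Also $\sup|\psi|\le e^{2t\sqrt L}=n^{o(1)}$. This proves property 1, and shows that $h(0)\to1-g(0)\in(0,1)$.

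Next, completing the square gives

$$\tilde\psi(v)=\int e^{vy}\,\mathbb P\big(|v+y+\xi|\le2\sqrt L\big)\,\varsigma(dy).$$

Let $0\le v\le\Omega/k^2$. Then $|vy|\le B/k$, and the probability is at least $1-1/n$. By (8), the Taylor series of $\int e^{vy}\varsigma(dy)$ and of $\Psi$ agree through degree $M$. Thus

$$|\tilde\psi(v)-\Psi(v)|=O\big(n^{-1}+(B/k)^M+(4/k^2)^M\big)=o(\eta).$$

Since $h(u)=1-g(u_1)+\tilde\psi(u_2)$, we get $h(\Gamma(\tau))=o(\eta)$ uniformly for $0\le\tau\le k^{-2}$. On that interval,

$$h\big(\Gamma(\tau)\pm(\eta,0)\big)=\mp\big(g'(\rho)+o(1)\big)\eta.\tag{9}$$

At $\tau=0$, the intermediate value theorem gives a zero $u^\circ$ of $h$ within $\eta$ of $(\rho,0)$.

*Step 3: extrapolation.* Take the nodes $\tau_j=j/k^3$ for $0\le j<k$, and the Lagrange coefficients

$$\lambda_j=\prod_{i\ne j}\frac{1-\tau_i}{\tau_j-\tau_i}.$$

They satisfy $\sum_j|\lambda_j|\le k^{3k}$.

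The formula for $\phi_u$ extends to an entire map from $\mathbb C^2$ into the Hilbert space with norm $\|\cdot\|_\circ$. A Gaussian integral gives $\|\phi_u\|_\circ=e^{|u-u^\circ|^2/2}$. By the residue theorem,

$$\phi_0-\sum_j\lambda_j\phi_{\Gamma(\tau_j)}=\frac1{2\pi i}\oint_{|\zeta|=B}\ \prod_j\frac{1-\tau_j}{\zeta-\tau_j}\cdot\frac{\phi_{\Gamma(\zeta)}}{\zeta-1}\,d\zeta .$$

On the contour, $|\Gamma(\zeta)-u^\circ|^2\le O(B^2)+\Omega^2B^2(B+1)^2\le2k$. So the norm of the left side is at most $2e^k(B-1)^{-k}=o(1/K)$.

Now set

$$u^{(j)}=\Gamma(\tau_j)+(\eta\operatorname{sign}\lambda_j,\ 0),\qquad\nu=\sum_j\frac{h(0)\,|\lambda_j|}{|h(u^{(j)})|}\,\delta_{u^{(j)}} .$$

By (9), the mass of $\nu$ is $O(k^{7k})\le n^{c_1}$, and property 2 follows. Also by (9), $h(u^{(j)})$ and $\lambda_j$ have opposite signs. The function in property 3 is therefore

$$h(0)\Big(\phi_0-\sum_j\lambda_j\phi_{u^{(j)}}\Big).$$

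Replacing each $\Gamma(\tau_j)$ by $u^{(j)}$ changes the sum by $O(\eta k^{3k})=O(k^{-k})=o(1/K)$ in norm. This proves property 3. ∎

**The chain.** Put

$$\varepsilon=\sqrt{K/n},\qquad A_0=n^{2c_1}\varepsilon,\qquad A_1=n^{-1/2+3c_1},\qquad A_2=1/L .$$

For large $n$ we have $A_0<A_1<A_2$. A state is $s=(A,z)\in\mathbb R\times\mathbb R^2$. Define

$$\Delta(s)=\frac{A\,\chi^A(z)}{\gamma},\qquad\chi^A=\begin{cases}\chi_1&\text{if }|A|\le A_1,\\ \chi_0&\text{if }A_1<|A|\le A_2,\\ 0&\text{if }|A|>A_2.\end{cases}$$

Then $\sup|\Delta|=O(1/L)$. Under drift $u\in\mathbb R^2$, the next state is $s'=(\Delta(s),\,u+\xi)$. The residual of $\Delta$ is

$$b(s,u):=\Delta(s)-\gamma\,\mathbb E\Delta(s')=\Delta(s)\big(1-\mathbb E\chi^{\Delta(s)}(u+\xi)\big).\tag{10}$$

Initially $z\sim N(0,I_2)$. Independently, $A=A_0$ with probability $n^{-2c_1}$, and $A=0$ otherwise. Let $d$ be the occupancy of the chain with zero drift. It has no atoms, and $d(\Delta\ne0)\le n^{-2c_1}$. Moreover,

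$$\mathbb E_{d_0}\Delta=(g(0)+o(1))\,\varepsilon/\gamma.\tag{11}$$

**Moments of $\Delta$.** Along this chain let $\Delta_t=\Delta(s_t)$, and let $\Delta_{-1}$ be the initial value of $A$. For $p\in\{1,p_1\}$ and $i\in\{0,1\}$, property 1 gives $\gamma^{1-p}\|\chi_i\|_p^p\to g(0)<1$. Together with (7), this yields a constant $\theta<1$ such that

$$\gamma\,\mathbb E\big[|\Delta_t|^p\mid\Delta_{t-1}\big]\le\theta|\Delta_{t-1}|^p\qquad(p=1,\,p_1),$$

$$\gamma\,\mathbb E\big[|\Delta_t|^{p_2}\mid\Delta_{t-1}\big]\le\theta|\Delta_{t-1}|^{p_2}+n^{-p_2(1/2-4c_1)}.$$

The last term covers the case $|\Delta_{t-1}|\le A_1$, in which $|\Delta_t|\le A_1n^{o(1)}$. Multiplying by $\gamma^t$ and summing over $t$,

$$\mathbb E_d|\Delta|=O(\varepsilon),\qquad\mathbb E_d|\Delta|^{p_1}=O(\varepsilon A_0^{p_1-1}),\qquad\mathbb E_d|\Delta|^{p_2}=O\big(n^{-p_2(1/2-4c_1)}\big).$$

Let $S_1,S_2,S_3$ be the sets of states where $|\Delta|$ lies in $(0,A_1]$, $(A_1,A_2]$ and $(A_2,\infty)$, respectively. Define

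$$V=\frac{|\Delta|}{K}\mathbf 1_{S_1}+|\Delta|\mathbf 1_{S_2}.$$

We have $(p_1-1)\log(A_1/A_0)=\Theta(L/(\log L)^{6/7})$, which exceeds $\log K$ for large $n$. Therefore

$$0<\mathbb E_dV\le O(\varepsilon/K)+O(\varepsilon)(A_0/A_1)^{p_1-1}=O(\varepsilon/K).\tag{12}$$

By the choice of $c_1$,

$$\mathbb E_d[\Delta^2\mathbf 1_{S_3}]\le L^{p_2-2}\,\mathbb E_d|\Delta|^{p_2}=o(1/n).\tag{13}$$

**An idealized sample.** Fix $c_0\in(1/C,1)$. Let $u^\circ(s)$ equal $u^\circ$ on $S_1$ and $(\rho,0)$ elsewhere. By (10), $b(s,u^\circ(s))=0$ on $S_1\cup S_2$. Define a law of pairs $(s,u)$ by $\mathsf M(ds,du)=d(ds)\,\mathsf M_s(du)$, where

$$\mathsf M_s=c_0\,\delta_0+c_0\mathbf 1_{S_1}(s)\,\nu+c_2\frac{V(s)}{\mathbb E_dV}\,\delta_{u^\circ(s)}.$$

Here $c_2$ is chosen to make the total mass one. The middle term has total mass at most $n^{-2c_1}n^{c_1}$, so $c_2\to1-c_0>0$. On the support of $\mathsf M_s$ we have $|b|\le|\Delta|=o(1)$.

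Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\mathsf m(b)=\Phi^{-1}(1/2+b)$. Let $\mathsf P_\pm$ be the law of $(s,z',y')$ generated by drawing $(s,u)\sim\mathsf M$ and then, independently,

$$z'\sim N(u,I_2),\qquad y'\sim N\big(\pm\mathsf m(b(s,u)),1\big).$$

With respect to $d(ds)\,dz'\,dy'$, these laws have densities

$$F_\pm=\int\phi_u(z')\,\varphi\big(y'\mp\mathsf m(b(s,u))\big)\,\mathsf M_s(du).$$

We claim that their squared Hellinger distance is $o(1/n)$.

The map $b\mapsto\varphi(\cdot-\mathsf m(b))-\varphi(\cdot+\mathsf m(b))$ into $L_2(dy/\varphi)$ is odd and analytic near zero. So it equals $b\,\dot\varphi+O(|b|^3)$ for a fixed element $\dot\varphi$. For $s\in S_1\cup S_2$, measure $F_+-F_-$ in the $L_2$ norm with weight $1/(\phi_{u^\circ(s)}(z')\varphi(y'))$.

- On $S_1$, the term linear in $b$ has norm $O(|\Delta|/K)$, by (10) and property 3. The remainder has norm $O(n^{c_1}|\Delta|^3)=O(n^{-1+7c_1}|\Delta|)$, which is smaller.
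- On $S_2$, only $u=0$ contributes to the difference, and its norm is $O(|\Delta|)$.

In both cases the norm is $O(V(s))$. The last term of $\mathsf M_s$ also gives

$$F_\pm\ge c_2\frac{V(s)}{\mathbb E_dV}\,\phi_{u^\circ(s)}(z')\varphi(y').$$

Hence $\iint(\sqrt{F_+}-\sqrt{F_-})^2\,dz'dy'=O(V(s)\,\mathbb E_dV)$ on $S_1\cup S_2$.

On $S_3$ only $u=0$ occurs, and this integral is $O(\Delta^2)$. Where $\Delta=0$, it vanishes. By (12) and (13), the squared Hellinger distance is $O(\varepsilon^2/K^2)+o(1/n)=o(1/n)$. Consequently,

$$\mathrm{TV}\big(\mathsf P_+^{\otimes n},\mathsf P_-^{\otimes n}\big)=o(1).\tag{14}$$

**Making the drift a function of the state.** Draw $n^3$ independent decoy pairs $(\bar s_i,\bar u_i)$ from $(\mathsf M-c_0\,d\otimes\delta_0)/(1-c_0)$. The states $\bar s_i$ are almost surely distinct. Set $u(\bar s_i)=\bar u_i$ and $u(s)=0$ elsewhere. Let

$$\mu=c_0\,d+\frac{1-c_0}{n^3}\sum_i\delta_{\bar s_i}.$$

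The coordinate $z$ has a density at every time, so the chain almost surely never meets a decoy. Its occupancy is still $d$, and $d\le\mu/c_0$.

Among $n$ draws from $\mu$, some decoy index repeats with probability at most $1/n$. Averaged over the decoys, the sampled pairs $(s,u(s))$ are therefore within total variation $1/n$ of $\mathsf M^{\otimes n}$. Below we write $b(s)=b(s,u(s))$.

**The problems for (b).** Let the simulator have zero drift. Then $w\equiv1$ and $\beta\le1/c_0\le C$. The drift error is at most $\rho+o(1)\le G$.

Let the reward be Bernoulli with mean $1/2\pm b(s)$. By (10), the bounded function

$$Q_\pm=H/2\pm\Delta$$

solves the Bellman equation at every state. So it is the real Q-function, and $J_\pm=1/2\pm(1-\gamma)\mathbb E_{d_0}\Delta$. A data tuple is obtained from $(s,z',y')$ by setting $r=\mathbf 1\{y'>0\}$ and $s'=(\Delta(s),z')$.

**The problems for (a).** Add a state coordinate $y$, initially an independent $N(0,1)$, with next value $y'\sim N(\pm\mathsf m(b(s)),1)$. The reward is the known function $\mathbf 1\{y>0\}$. Give the simulator the drift $(\rho/2,0,0)$ in the three noisy coordinates. The drift error is then at most $\rho/2+o(1)\le G$. By (10),

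$$Q_\pm(s,y)=\mathbf 1\{y>0\}+\gamma H/2\pm\gamma\Delta(s),\qquad J_\pm=1/2\pm\gamma(1-\gamma)\mathbb E_{d_0}\Delta .$$

Let $\bar{\mathsf m}=\mathsf m(\sup|\Delta|)=o(1)$. Let $\varpi$ be the probability density proportional to $\max_{|v|\le\bar{\mathsf m}}\varphi(y-v)$, whose normalizing constant is $1+o(1)$. Use $\mu\otimes\varpi$ as the data distribution. The real occupancy is at most $(1+o(1))\,d\otimes\varpi\le C\,\mu\otimes\varpi$, so Assumption 2 holds. A data tuple is a function of $(s,z',y')$ and an independent $y\sim\varpi$.

**Conclusion.** In both cases take $\mathcal Q=\{Q_+,Q_-\}$, whose elements have values in $[0,H]$ for large $n$. The class, the simulator and $d_0$ depend on neither the sign nor the decoys. The values $J_\pm$ do not depend on the decoys, and (11) gives $J_+-J_-=\Theta(\sqrt{K/n})$.

By (14) and the bound on repeated decoys, the two data laws, averaged over the decoys, are $o(1)$ apart in total variation. So every estimator errs by at least $(J_+-J_-)/2$ with probability at least $1/2-o(1)$, on average over the sign and the decoys. Some fixed sign and set of decoys therefore give probability at least $1/3$. Since $K=n^{\Theta(\iota_n)}$, the theorem follows. ∎
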